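# What Must a Minimax Agent Remember? Choice, Memory, and Updating Sets of Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose uncertainty is a set $\mathcal P$ of distributions observes $X$, updates her beliefs, and then learns a loss function that depends on an outcome $Y$ with $m$ possible values. Conditioning $\mathcal P$ is known not to be a priori minimax optimal in general. We ask whether some other kind of updated belief could be. First, allowing countably many observations, we characterize the choices that minimax rules can make after an observation that excludes no outcome. Every behavior that meets five regularity conditions occurs, including cyclic choice. Second, we determine how many bits an updated state needs, in the worst case over $\mathcal P$, to come within $\epsilon$ of minimax for all losses with values in $[0,1]$. For fixed $\epsilon$ the number is doubly exponential in $m$, whereas a single distribution needs $O(m)$ bits. For large $m$ there is a set $\mathcal P$ and a family of problems with minimax loss near 0 such that every agent who updates to a preference order, with fixed tie-breaking, has worst-case loss near 1 on one of them. Finally, for fixed $m$, we find the exact exponent of $1/\epsilon$ for every fixed number of actions. With no bound on the number of actions, the number of bits is $2^{\Theta(\epsilon^{-(m-1)/2})}$.

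## 1. Introduction

A Bayesian who observes $X=x$ can compute her posterior on the quantity of interest $Y$ and then forget $x$. Whatever decision about $Y$ she faces later, the posterior tells her to do what she would have planned to do in advance. This is a large part of the reason for having beliefs at all.

Grünwald and Halpern (2011) asked what can play this role for an agent who has a set $\mathcal P$ of distributions and uses the minimax criterion. They showed that the set of posteriors does so if $\mathcal P$ is *rectangular* in the sense of Epstein and Schneider (2003). For other sets, conditioning may fail, and so may conditioning on any coarsening of $X$. One might hope that this is a defect of the representation. Perhaps the agent should update to a weighted set of probabilities, or a belief function, or some object that has not yet been proposed. We examine this hope through three questions:

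1. What consistency must the choices of a minimax agent have, across decision problems, after a given observation?
2. Is there any compact kind of updated belief that supports even roughly minimax decisions?
3. Exactly how much must the agent remember in order to come within $\epsilon$ of the minimax loss?

Throughout, $Y$ has $m\ge2$ possible values, and "minimax" refers to the worst-case expected loss of a decision rule, evaluated before $X$ is observed.

**1.1 Choice After an Observation** It is well known that dynamically consistent updating of a set of probabilities may have to depend on the decision problem (Hanany & Klibanoff, 2007). We determine how far this dependence can go. Allow $X$ to have countably many values, and consider an observation that excludes no value of $Y$. Theorem 3.2 says that a pattern of choices is the minimax behavior after such an observation, for some $\mathcal P$, if and only if it satisfies five conditions: convexity, dominance, invariance, continuity, and a bound on recklessness. These do not imply that the choices come from an ordering. For finitely many inequivalent problems, finite spaces suffice to produce any undominated choices (Proposition 3.3).

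**1.2 The Size of a Belief State** Exact optimality could be a fragile requirement, so we next allow an error of $\epsilon$, with losses in $[0,1]$. We let the agent store any randomized function of $x$, and use it in any way once the loss function is revealed. We count only the number of bits stored.

For fixed $\epsilon$, a single distribution needs $O(m)$ bits, and a rectangular set needs at most $2^{O(m)}$. We prove that the worst-case number for general sets is $2^{2^{\Theta(m)}}$. Moreover, too little memory can lead to almost complete failure: for large $m$, the minimax loss can be near 0 while the agent's worst-case loss is near 1 (Theorem 4.2). The same failure befalls every agent who chooses according to an updated preference order with fixed tie-breaking, even if she stores that order with infinite precision (Corollary 4.4).

**1.3 Exact Rates** Now fix $m$, let losses have at most $k\ge2$ actions, and let $\epsilon\to0$. We obtain matching upper and lower bounds on the worst-case number of bits:

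| Class of sets $\mathcal P$ | $m=2$ | $m\ge3$ |
|---|---|---|
| singletons, any $k$ | $\Theta(\log(1/\epsilon))$ | $\Theta(\log(1/\epsilon))$ |
| rectangular sets, any $k$ | $\Theta(\log(1/\epsilon))$ | $\Theta(\epsilon^{-(m-2)/2})$ |
| all sets, $k$ fixed | $\Theta(\epsilon^{-3(k-1)/2})$ | $\Theta(\epsilon^{-(km-(m+3)/2)})$ |
| all sets, $k$ unbounded | $2^{\Theta(\epsilon^{-1/2})}$ | $2^{\Theta(\epsilon^{-(m-1)/2})}$ |

The last two rows are Theorems 5.1 and 5.2. Thus, even with two outcomes and two actions, the requirement is of order $\epsilon^{-3/2}$. The lower bound in the last row holds even if the marginal distributions of $X$ and $Y$ are both known, so that only their dependence is uncertain.

Section 2 sets up the framework, and Sections 3, 4, and 5 take up the three questions in turn. Section 6 compares the results with earlier work. Proofs are deferred to the appendix.

## 2. Notation and Definitions

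The variables $X$ and $Y$ take values in $\mathcal X$ and $\mathcal Y$, where $|\mathcal Y|=m\ge2$. The set $\mathcal X$ is finite, except in Theorem 3.2. We write $\Delta(S)$ for the distributions on $S$, and $\mathcal P$ is a nonempty subset of $\Delta(\mathcal X\times\mathcal Y)$. Elements of $\Delta(\mathcal Y)$ are treated as vectors: $e_y$ is the point mass at $y$, and $o$ is the uniform distribution. Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and logarithms are to base 2.

The set $\mathcal P$ is *rectangular* if it contains every distribution that can be assembled from the $\mathcal X$-marginal of one member and, separately for each $x$, the conditional given $x$ of some member. It is *conservative* if every member gives every $x$ positive probability.

**2.1 Loss Functions** A *loss function* is a map $L:\mathcal Y\times\mathcal A\to\mathbb R$, where the finite set $\mathcal A$ of actions may vary with $L$. The vector $L_a=L(\cdot,a)$ is a *column* of $L$. For $\alpha\in\Delta(\mathcal A)$, let $L_\alpha=\sum_a\alpha(a)L_a$. The *menu* and the *entropy* (Grünwald & Dawid, 2004) of $L$ are
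$$S(L)=\{L_\alpha:\alpha\in\Delta(\mathcal A)\},\qquad H_L(q)=\min_a q\cdot L_a\quad(q\in\Delta(\mathcal Y)).$$
An action attaining this minimum is *Bayes for* $q$. Note that $\min H_L$ is the smallest entry of $L$, and $\max H_L$ is the minimax loss of an agent who knows nothing about $Y$.

**2.2 Decision Rules** A *decision rule* is a map $\delta:\mathcal X\to\Delta(\mathcal A)$. Write $L_\delta(x,y)=L_{\delta(x)}(y)$, and put
$$R(L,\delta)=\sup_{\Pr\in\mathcal P}E_{\Pr}[L_\delta],\qquad V(L)=\min_\delta R(L,\delta).$$
The rule is *minimax* if $R(L,\delta)=V(L)$; Grünwald and Halpern call such rules a priori minimax optimal. It is *$\epsilon$-optimal* if $R(L,\delta)\le V(L)+\epsilon$. Replacing $\mathcal P$ by its closed convex hull changes none of these notions.

**2.3 Update Schemes** An *update scheme* for a class of loss functions consists of a finite set $\mathcal Z$ of states, a map $U:\mathcal X\to\Delta(\mathcal Z)$, and a map $g_L:\mathcal Z\to\Delta(\mathcal A)$ for each $L$ in the class. On observing $x$, the agent draws a state $Z$ from $U(x)$. On learning $L$, she draws an action from $g_L(Z)$. All these maps may depend on $\mathcal P$, but $U$ may not depend on $L$.

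The scheme *uses $\log|\mathcal Z|$ bits*. It is *$\epsilon$-optimal* if the resulting decision rule is $\epsilon$-optimal for each $L$ in the class. Ignoring the observation is a scheme with one state. Conditioning on a partition of $\mathcal X$ is a scheme with one state per cell.

Let $M(\mathcal P,k,\epsilon)$ be the least number of bits used by an $\epsilon$-optimal scheme for the $[0,1]$-valued loss functions with at most $k$ actions. We write $k=\infty$ if every finite number of actions is allowed. Let
$$M(m,k,\epsilon)=\sup M(\mathcal P,k,\epsilon),$$
where the supremum is over all finite $\mathcal X$ and all $\mathcal P\subseteq\Delta(\mathcal X\times\mathcal Y)$.

## 3. Choice After an Observation

We begin with an example in which the agent's choices cannot be ascribed to any ranking of her options.

**Example 3.1:** A prize is behind door $Y\in\{1,2,3\}$, and the agent loses 1 if she picks a wrong door and 0 otherwise. Let $\mathcal X=\{0,1,2,3\}$ and $\mathcal P=\{\Pr_1,\Pr_2,\Pr_3\}$, where
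$$\mathrm{Pr}_j(X=j,\,Y=j)=2/3,\qquad \mathrm{Pr}_j(X=0,\,Y=j+1)=1/3,$$
and door 4 means door 1. Suppose that door $j$ is not available. Under $\Pr_j$ the agent then loses at least $2/3$, with equality only if she picks door $j+1$ on observing 0. By following $X$ whenever it names an available door, she loses at most $1/3$ under the other two distributions. So every minimax rule picks door $j+1$ on observing 0.

After one and the same observation, then, she must choose door 1 from $\{1,2\}$, door 2 from $\{2,3\}$, and door 3 from $\{3,1\}$. ∎

The observations that did *not* occur determine which distribution is worst, and that distribution determines the choice. We now show that this mechanism can produce almost anything.

A *choice rule* $\Gamma$ assigns to every loss function $L$ a nonempty set $\Gamma(L)\subseteq S(L)$. The choice rule *induced* by $\mathcal P$ at $x_0$ is
$$\Gamma(L)=\{L_{\delta(x_0)}:\delta\text{ is minimax for }L\}.$$
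We say that $x_0$ *excludes no outcome* if, for each $y$, some member of $\mathcal P$ gives $(x_0,y)$ positive probability. Consider the following conditions.

- **A1 (convexity).** $\Gamma(L)$ is convex.
- **A2 (dominance).** If $v\in\Gamma(L)$, $v'\in S(L)$, and $v'\le v$, then $v'\in\Gamma(L)$.
- **A3 (invariance).** $\Gamma(aL+b)=a\Gamma(L)+b$ for all real constants $a>0$ and $b$.
- **A4 (continuity).** If $H_{L^n}\to H_L$ uniformly, $v_n\in\Gamma(L^n)$, and $v_n\to v\in S(L)$, then $v\in\Gamma(L)$.
- **A5 (bounded recklessness).** There is a constant $K$ such that $v(y)-\min H_L\le K(\max H_L-\min H_L)$ for all $L$, all $v\in\Gamma(L)$, and all $y$.

The last condition says that the agent does not accept arbitrarily large losses when an action with moderate losses is available.

**Theorem 3.2:** *A choice rule satisfies A1–A5 if and only if it is induced by some set $\mathcal P$, with $\mathcal X$ countable, at an observation that excludes no outcome.*

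A single set $\mathcal P$ reproduces the choice rule exactly, on all decision problems at once. The set that we construct is not conservative, and it may give $x_0$ small probability. For finitely many problems, there is a version in the finite, conservative setting.

**Proposition 3.3:** *Let $L^1,\dots,L^N$ have nonconstant entropies, no two of which are related by $H'=aH+b$ with constants $a>0$ and $b$. For each $s$, let $v_s$ be an undominated element of $S(L^s)$. Then there are a finite $\mathcal X$, a finite conservative $\mathcal P$, and an observation at which the induced choice rule satisfies $\Gamma(L^s)=\{v_s\}$ for every $s$.*

These results leave open whether the irregular choices matter much for the expected loss. The next section shows that they can account for almost all of it.

## 4. The Size of a Belief State

For comparison, we first record the cost of updating in the two standard cases where conditioning works.

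**Proposition 4.1:** *Let $2\le k\le\infty$ and $0<\epsilon<1$.*

*(a) If $\mathcal P$ is a singleton, then $M(\mathcal P,k,\epsilon)\le m\log(3/\epsilon)$. If $\mathcal P$ is rectangular, then $M(\mathcal P,k,\epsilon)\le(3/\epsilon)^m$.*

*(b) For fixed $m$ and $\epsilon\to0$, the supremum of $M(\mathcal P,k,\epsilon)$ over singletons is $\Theta(\log(1/\epsilon))$. Over rectangular sets it is $\Theta(\log(1/\epsilon))$ if $m=2$, and $\Theta(\epsilon^{-(m-2)/2})$ if $m\ge3$.*

For general $\mathcal P$ there is a crude scheme. The agent lists all loss functions with entries on a grid, and writes down what she would do for each of them. With $k$ actions this takes $2^{O(km)}$ bits, for fixed $\epsilon$. Such a list hardly deserves to be called a belief. Yet in the range of the next theorem, it is optimal up to the constant in the exponent.

**Theorem 4.2:** *For every $\epsilon\in(0,1/2)$ there is a $c>0$ with the following property. Whenever $1/c\le k\le2^{cm}$, there are a finite $\mathcal X$, a finite set $\mathcal P$ all of whose members make $X$ uniform, and a finite family of $\{0,1\}$-valued loss functions with at most $k$ actions, such that*

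*(a) $V(L)\le\epsilon$ for every $L$ in the family;*

*(b) every update scheme with fewer than $2^{ckm}$ bits has worst-case expected loss at least $1-\epsilon$ for some $L$ in the family.*

The construction pairs each loss function with a distribution in $\mathcal P$, and the observation contains an independent piece of advice for each pair. Under the paired distribution, only the advised action does well. Under every other distribution, the advised action is still harmless. The agent must therefore keep all the advice. The work lies in fitting so many pairs into only $m$ outcomes.

**Corollary 4.3:** *Fix $\epsilon\in(0,1)$. There is a $c>0$ such that $M(m,k,\epsilon)=2^{\Theta(km)}$ for $1/c\le k\le2^{cm}$. As $m\to\infty$, we have $M(m,\infty,\epsilon)=2^{2^{\Theta(m)}}$.*

Most proposed representations of belief involve real numbers, so it may seem that they escape a bound on bits. They do not if they are used to rank actions.

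Suppose that an agent has a decision rule $\delta^L$ for each $L$, and write $v_x(L)=L_{\delta^L(x)}$. Say that she obeys the *weak axiom* (of revealed preference) on a class of loss functions if, for all $x$ and all $L,L'$ in the class,
$$v_x(L),\,v_x(L')\in S(L)\cap S(L')\quad\text{implies}\quad v_x(L)=v_x(L').$$
This holds whenever she responds to $x$ by adopting a preference order on loss vectors, with a fixed order for breaking ties, and picks the best available vector. That covers minimax with respect to any updated set of probabilities, and Choquet expectation with respect to any updated capacity.

Regret criteria, such as that of Halpern and Leung (2015), also let the order depend on the *ideal vector* $(\min_aL(y,a))_{y\in\mathcal Y}$. We allow this as well.

**Corollary 4.4:** *Let $\epsilon\in(0,1/2)$, and let $m$ be sufficiently large. There are a finite $\mathcal X$, a set $\mathcal P$, and a family of $\{0,1\}$-valued loss functions with at most $m^2$ actions, each with $V(L)\le\epsilon$, such that the following holds. If an agent obeys the weak axiom on each class of loss functions with a common ideal vector, then $R(L,\delta^L)\ge1-\epsilon$ for some $L$ in the family.*

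## 5. Exact Rates

We now fix the number of outcomes and study the dependence on $\epsilon$.

**Theorem 5.1:** *Fix finite $m,k\ge2$. As $\epsilon\to0$, we have $M(m,k,\epsilon)=\Theta(\epsilon^{-\varphi(m,k)})$, where*
$$\varphi(m,k)=\begin{cases}3(k-1)/2&\text{if }m=2,\\ km-(m+3)/2&\text{if }m\ge3.\end{cases}$$

The exponent has a geometric meaning. A loss function divides $\Delta(\mathcal Y)$ into regions, according to which action is Bayes. Some of its parameters move the boundaries between the regions. The worst-case distribution can react sharply to these, so the agent must resolve them to within $\epsilon$. Each contributes 1 to the exponent.

Other parameters leave the regions in place. Along these, the agent can interpolate between stored decisions, and resolution $\sqrt\epsilon$ is enough. Each contributes $1/2$. The overall scale and an additive constant contribute nothing.

For $m\ge3$, the hardest loss functions have $(k-1)m-1$ parameters of the first kind and $m-1$ of the second. For $m=2$ the regions are intervals, and there are $k-1$ parameters of each kind.

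Without a bound on the number of actions, the requirement becomes exponential. This happens already for the *Brier score*. A *report* is a distribution $u\in\Delta(\mathcal Y)$, and we scale its score as
$$\ell_u(y)=\tfrac14\bigl(1+\|u-e_y\|^2\bigr)\in[\tfrac14,\tfrac34].$$

**Theorem 5.2:** *Fix $m\ge2$. As $\epsilon\to0$, we have $M(m,\infty,\epsilon)=2^{\Theta(\epsilon^{-(m-1)/2})}$. The lower bound holds even if all members of $\mathcal P$ have the same marginal on $\mathcal X$ and the uniform marginal on $\mathcal Y$, and the scheme has to handle only Brier scores restricted to finite sets of reports.*

In this case the agent knows both marginals and knows how she will be scored. All that she learns later is which reports are permitted.

## 6. Discussion and Related Work

Grünwald and Halpern (2011) explain time inconsistency by distinguishing two games, in which a bookie picks a member of $\mathcal P$ either before or after $X$ is observed. In the second game, the set of posteriors is all that the agent needs. Our results show that the first game has no comparable summary in general. An agent who wants its guarantee must learn her problem first, retain a great deal about the observation, or rely on special structure in $\mathcal P$.

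The tension between dynamic consistency and non-Bayesian preferences is classical (Machina, 1989; Epstein & Le Breton, 1993). Hanany and Klibanoff (2007) resolve it for sets of probabilities with update rules that depend on the problem. Grünwald and Halpern observe that a minimax rule conditions a least favorable distribution that depends on the loss. This dependence is studied further by Fröhlich and Williamson (2024) and Lim and Park (2026), and Lim (2026) characterizes a different consistency requirement for sets of priors. To our knowledge, earlier work neither characterizes the resulting choices across problems nor bounds the size of an arbitrary loss-independent state.

There are important positive results for special sets. Huber and Strassen (1973) show that a single statistic serves for minimax testing between 2-alternating capacities. Van Ommen, Koolen, Feenstra, and Grünwald (2016) obtain loss-independent updates for graph and matroid generalizations of the Monty Hall problem, under symmetry and regularity conditions on the loss. Theorem 5.2 shows that known marginals alone do not give such a reduction, even for binary $Y$.

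The question of what to retain before a task is known arises in omniprediction (Gopalan, Kalai, Reingold, Sharan, & Wieder, 2022). It also arises in work on sufficient statistics for families of losses (Gopalan, Okoroafor, Raghavendra, Shetty, & Singhal, 2024), on exact preservation of Bayes risk (de Heide, 2026), and on the communication complexity of universal features (Hu, Jayant, Li, Okoroafor, & Shetty, 2026). In our setting a single distribution has a short summary, and the large costs come entirely from the worst case over $\mathcal P$. Yanç (2026) obtains memory results for a different problem, in which an agent rebuilds her set of probabilities over time.

Several of our tools are borrowed. Theorem 3.2 is in the spirit of the Sonnenschein–Mantel–Debreu theorem on excess demand (Debreu, 1974). Its proof is related to the realization of continuous maps as solutions of parametric convex programs (Baes, Diehl, & Necoara, 2008). The final step of our main lower bounds is the standard information argument for one-way communication and random access codes (Kremer, Nisan, & Ron, 1999; Ambainis, Nayak, Ta-Shma, & Vazirani, 2002). The upper bounds use classical results on approximating convex sets.

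Our lower bounds are worst-case statements, and the sets that attain them have large observation spaces. We leave open which structural conditions on $\mathcal P$, beyond rectangularity, keep $M(\mathcal P,\infty,\epsilon)$ polynomial in $1/\epsilon$.

## Appendix A. Proofs

We use two published results about convex sets. Fix $r\ge2$, a norm on $\mathbb R^r$, and a bounded set $D\subseteq\mathbb R^r$. The implied constants depend only on these.

- **(B1)** The nonempty compact convex subsets of $D$ can be covered by $2^{O(\zeta^{-(r-1)/2})}$ balls of radius $\zeta$ in the Hausdorff metric (Bronshtein, 1976).
- **(B2)** Each such subset contains $O(\zeta^{-(r-1)/2})$ points whose convex hull is within Hausdorff distance $\zeta$ of it (Bronshtein & Ivanov, 1975).

We also use the inequalities of Fano and Pinsker (Cover & Thomas, 2006), and the fact that, for independent $B_1,\dots,B_N$, mutual information satisfies
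$$\sum_{s=1}^N I(B_s;Z)\le I(B_1,\dots,B_N;Z)\le\log|\mathcal Z|.\tag{1}$$

Two lemmas precede the proof of Theorem 3.2.

**Lemma A.1:** *Let $S\subseteq\mathbb R^{\mathcal Y}$ be nonempty, compact, and convex. If $q\cdot w\ge\min_{v\in S}q\cdot v$ for all $q\in\Delta(\mathcal Y)$, then $w\ge v$ for some $v\in S$. If $q\cdot w\le\max_{v\in S}q\cdot v$ for all $q\in\Delta(\mathcal Y)$, then $w\le v$ for some $v\in S$.*

**Proof:** In the first case, the minimax theorem gives $\min_v\max_q q\cdot(v-w)=\max_q\min_v q\cdot(v-w)\le0$. The second case follows by changing signs. ∎

**Lemma A.2:** *If concave functions $h_n$ on $\Delta(\mathcal Y)$ converge at every rational point to a continuous function $h$, then they converge uniformly.*

**Proof:** Fix $\zeta>0$. Triangulate the simplex with rational vertices so that $h$ varies by less than $\zeta$ on each cell. On a cell, $h_n$ is at least its minimum over the vertices. Hence $h_n\ge h-2\zeta$ everywhere for large $n$. This is the uniform lower bound.

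If the uniform upper bound fails, then along a subsequence there are $q_n\to q$ with $h_n(q_n)\ge h(q)+\zeta$, for some $\zeta>0$. Choose a rational $u$ near $q$ such that $2u-q$ is in the relative interior of the simplex and $2h(u)-h(2u-q)<h(q)+\zeta$. For large $n$, concavity gives $h_n(q_n)\le2h_n(u)-h_n(2u-q_n)$. By the lower bound, the limit superior of the right side is at most $2h(u)-h(2u-q)$, a contradiction. ∎

**Proof of Theorem 3.2:** *Necessity.* The space $\Delta(\mathcal A)^{\mathcal X}$ of rules is compact and metrizable. By dominated convergence, $R(L,\cdot)$ is a supremum of continuous affine functions. So it is convex and lower semicontinuous, and minimax rules exist. Conditions A1–A3 follow at once.

If $v\in\Gamma(L)$ and $\Pr\in\mathcal P$, then
$$\Pr(x_0,y)\,(v(y)-\min H_L)\le V(L)-\min H_L\le\max H_L-\min H_L.$$
Since $x_0$ excludes no outcome, this gives A5.

For A4, let $\zeta_n=\|H_{L^n}-H_L\|_\infty$. By Lemma A.1, a vector in either menu can be replaced by one in the other that exceeds it by at most $\zeta_n$ in each coordinate. Thus $V(L^n)\le V(L)+\zeta_n$. Take a minimax rule for $L^n$ with vector $v_n$ at $x_0$. Make this replacement at each $x\ne x_0$, and use $v$ at $x_0$. We obtain a rule for $L$ with worst-case loss at most $V(L)+2\zeta_n+\|v-v_n\|_\infty$. A limit point of these rules is minimax and has vector $v$ at $x_0$.

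*Sufficiency.* Suppose that $\Gamma$ satisfies A1–A5. For an entropy $H$, let $\widehat\Gamma(H)$ be the union of the sets $\Gamma(L)$ with $H_L=H$. Applying A4 to constant sequences gives
$$\Gamma(L)=\widehat\Gamma(H_L)\cap S(L).$$
A vector $v$ with $q\cdot v\ge H_L(q)$ for all $q$ can be adjoined to $L$ as a column without changing the entropy. By adjoining the vectors concerned, we obtain three facts from A1, A2, and A4, respectively:

- $\widehat\Gamma(H)$ is convex.
- If $v\in S(L)$ lies below an element of $\widehat\Gamma(H_L)$, then $v\in\Gamma(L)$.
- If $H_n\to H$ uniformly, $v_n\in\widehat\Gamma(H_n)$, and $v_n\to v$, then $v\in\widehat\Gamma(H)$.

The sets $\widehat\Gamma(H)$ are locally bounded by A5, and hence compact. Put $\sigma_H(q)=\max\{q\cdot v:v\in\widehat\Gamma(H)\}$. By the third fact, $\sigma_H(q)$ is upper semicontinuous in $H$. By Lemma A.1 and the first two facts, for $v\in S(L)$,
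$$v\in\Gamma(L)\quad\text{iff}\quad q\cdot v\le\sigma_{H_L}(q)\text{ for all }q\in\Delta(\mathcal Y).\tag{2}$$

Let $G$ be the set of rational points of $\Delta(\mathcal Y)$, and let $\omega$ be a distribution with full support on $G$. Write $\langle h,h'\rangle=\sum_{u\in G}\omega(u)h(u)h'(u)$. Call an entropy $h$ *normalized* if $\langle h,1\rangle=0$ and $\langle h,h\rangle=1$. By A3, it suffices to treat loss functions whose entropy is normalized or constant.

Normalized entropies are uniformly bounded. Indeed, $|h(u)|\le\omega(u)^{-1/2}$ at the vertices and at $o$, and $\min h$ is attained at a vertex. Every $q$ occurs with weight $1/m$ in some convex decomposition of $o$, so concavity gives $\max h-\min h\le m(h(o)-\min h)$. By A5, there is therefore a $K_1$ that bounds both $\|h\|_\infty$ and $\|v\|_\infty$, for all normalized $h$ and all $v\in\widehat\Gamma(h)$. Set $\lambda=1/(2K_1)$.

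Let $\mathcal X=G\cup\{x_0\}$. For normalized $h$, $q\in\Delta(\mathcal Y)$, $\tau\in\mathbb R$, and $\eta\ge0$, define
$$\Pr(x_0,y)=\eta\,q(y),\qquad \Pr(u,y)=\omega(u)\bigl(1-\eta+(\lambda-\eta\tau)h(u)\bigr)u(y).\tag{3}$$
This is a distribution if $\eta\le1/4$ and $\eta|\tau|\le\lambda/2$.

Consider a loss function with normalized entropy $h'$, and a rule with vector $v$ at $x_0$. Its expected loss under (3) is at least
$$(\lambda-\eta\tau)\langle h,h'\rangle+\eta\,q\cdot v=\lambda-(\lambda-\eta\tau)D(h,h')+\eta(q\cdot v-\tau),\tag{4}$$
where $D(h,h')=1-\langle h,h'\rangle=\frac12\langle h-h',h-h'\rangle$. Equality holds if the rule takes a Bayes action at every $u\in G$.

We put into $\mathcal P$ all the distributions (3) with $\eta=0$. We also put in one distribution for each triple $(h,q,\tau)$ with $\tau>\sigma_h(q)$, as follows. By Lemma A.2 and upper semicontinuity, there is a $D_0>0$ such that $\sigma_{h'}(q)\le\tau$ for every normalized $h'$ with $D(h,h')<D_0$. We use any $\eta>0$ with
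$$\eta\le1/4,\qquad\eta|\tau|\le\lambda/2,\qquad\eta(K_1+|\tau|)\le\lambda D_0/2.$$
Taking $q=e_y$ shows that $x_0$ excludes no outcome.

Let $L$ have normalized entropy $h'$, and let $v\in\Gamma(L)$. Use $v$ at $x_0$ and Bayes actions elsewhere. We claim that (4) is at most $\lambda$ for every member of $\mathcal P$. This is clear if $\eta=0$. If $D(h,h')<D_0$, it holds because $q\cdot v\le\tau$. If $D(h,h')\ge D_0$, it follows from the choice of $\eta$. On the other hand, the distribution with $h=h'$ and $\eta=0$ forces every rule to lose at least $\lambda$. So $V(L)=\lambda$, and our rule is minimax.

Conversely, suppose that a minimax rule has vector $v$ at $x_0$. Then (4), with $h=h'$, gives $q\cdot v\le\tau$ for all $q$ and all $\tau>\sigma_{h'}(q)$. By (2), $v\in\Gamma(L)$.

Finally, suppose that $H_L$ is a constant $b$. All entries of $L$ are at least $b$, so by A5 the only element of $\Gamma(L)$ is the constant vector $b$. Hence $V(L)=b$. Since $x_0$ excludes no outcome, every minimax rule has this vector at $x_0$. ∎

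**Proof of Proposition 3.3:** The functions $1,H_{L^1},\dots,H_{L^N}$ span a finite-dimensional space. Choose a finite $G\subseteq\Delta(\mathcal Y)$ such that restriction to $G$ is injective on this space, and let $\omega$ be uniform on $G$. After rescaling and shifting each $L^s$ and $v_s$, we may assume that the entropies $h_s$ are normalized with respect to $\omega$. Then $D(h_s,h_t)>0$ for $s\ne t$.

Take $\lambda=1/(2\max_s\|h_s\|_\infty)$. Let $\mathcal P$ consist of the distributions (3) with $(h,q,\tau)=(h_t,e_y,v_t(y))$, for all $t$ and $y$, with a common $\eta>0$. For small $\eta$, these are distributions and $\mathcal P$ is conservative.

For $L^s$, use $v_s$ at $x_0$ and Bayes actions elsewhere. By (4), this loses $\lambda$ when $t=s$, and less than $\lambda$ when $t\ne s$, provided that $\eta$ is small. So $V(L^s)\le\lambda$. If a minimax rule has vector $v$ at $x_0$, then (4) with $t=s$ gives $v\le v_s$. As $v_s$ is undominated, $v=v_s$. ∎

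**Proof of Proposition 4.1:** Let $\mathcal P$ be rectangular; this includes singletons. Discard observations that are impossible under all of $\mathcal P$. Let $K_x$ be the closed convex hull of the conditional distributions of $Y$ given $x$. Since the marginal and the conditionals can be chosen separately,
$$R(L,\delta)=\sup_{\Pr\in\mathcal P}\sum_x\Pr(x)\max_{q\in K_x}q\cdot L_{\delta(x)},\tag{5}$$
as in equation (12) of Grünwald and Halpern (2011).

Let the agent store a set $K'_x\subseteq\Delta(\mathcal Y)$ within $\ell_1$-Hausdorff distance $\epsilon$ of $K_x$, and minimize her worst-case loss over $K'_x$. She misjudges each action by at most $\epsilon/2$. So each maximum in (5) is within $\epsilon$ of its least possible value, and the scheme is $\epsilon$-optimal.

The simplex has an $\epsilon$-net with at most $(3/\epsilon)^m$ points. Storing a point or a subset of this net proves (a). For the rectangular upper bounds in (b), store two endpoints if $m=2$, and use (B1) with $r=m-1$ if $m\ge3$.

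For the logarithmic lower bound, let $n=\lfloor1/(2\sqrt\epsilon)\rfloor$. Let $X$ be uniform on $\{1,\dots,n\}$, with $\Pr(Y=y_1\mid x)=x/n$ for a fixed outcome $y_1$. For each $\tau=(j+\frac12)/n$, with $1\le j<n$, consider two actions. One loses $1-\tau$ if $Y=y_1$, and the other loses $\tau$ if $Y\ne y_1$; all other losses are 0. The Bayes action reveals whether $x>j$, and the other action costs at least $1/(2n)$ more.

An $\epsilon$-optimal scheme thus errs on each of these problems with probability at most $2n\epsilon$. By the union bound, $X$ can be recovered from $Z$ with probability at least $1/2$. Hence $|\mathcal Z|\ge n/2$.

For the remaining lower bound, let $m\ge3$ and $\gamma=16m\epsilon\le1/2$. There are $N=\Omega(\gamma^{-(m-2)/2})$ unit vectors $f_j$, each with coordinate sum 0, such that $f_i\cdot f_j\le1-2\gamma$ for $i\ne j$. Take the rectangular set in which $X$ is uniform on $\{0,1\}^N$, and $K_x$ is the convex hull of $o$ and the points $o+f_j/m$ with $x_j=1$.

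Let $L^j$ have a constant column $1/2$ and a column $\frac12+\frac14\bigl(f_j-(1-\gamma)/m\bigr)$. The worst-case loss of the second column over $K_x$ is $\frac12+\gamma/(4m)$ if $x_j=1$, and at most $\frac12-\gamma/(4m)$ otherwise. By (5), the action of an $\epsilon$-optimal scheme identifies $X_j$ with probability at least $3/4$. Fano's inequality and (1) give $\log|\mathcal Z|=\Omega(N)$. ∎

**Proof of Theorem 4.2:** Put $\beta=\epsilon/2$, $\rho=\beta/4$, $n=2^{\lceil2/\beta\rceil}$, $c_1=\rho^4/40$, and $Q=\lceil2^{c_1m}\rceil$. Write $[n]=\{1,\dots,n\}$.

*Step 1: a family of events.* For large $m$, there is a list of $3Q$ subsets of $\mathcal Y$ with the following property:

(∗) Any three of them have a nonempty intersection, and any fourth contains at most a fraction $\beta$ of that intersection.

To see this, put each outcome in each set independently with probability $\rho$. By Chernoff's bounds, a given triple intersection has fewer than $m\rho^3/2$ elements with probability at most $e^{-m\rho^3/8}$. A given quadruple intersection has more than $2m\rho^4$ elements with probability at most $e^{-m\rho^4/3}$. The probability that any of these events occurs is at most $2(3Q)^4e^{-m\rho^4/8}$, which tends to 0. If none occurs, then (∗) holds, since $4\rho=\beta$.

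Choose $c\le c_1\beta/(4n)$ so small that $2^{cm}\ge1/c$ guarantees both the existence of this list and $Q^{\beta/2}\ge2$. The assumption on $k$ then gives $n\le k\le Q$. Let $J=\lfloor k/n\rfloor\ge k/(2n)$. From the list, take distinct entries
$$F_1,\dots,F_J,\qquad G_1,\dots,G_Q,\qquad W_1,\dots,W_n.$$

*Step 2: a code.* Let $T\subseteq[Q]^J$ be a maximal set of words any two of which agree in at most $\beta J$ positions. At most $2^JQ^{(1-\beta)J}$ words agree with a given word in more than $\beta J$ positions. Hence
$$|T|\ge2^{-J}Q^{\beta J}\ge Q^{\beta J/2}\ge2^{ckm}.$$

*Step 3: the decision problems.* Let $\mathcal X=[J]\times[n]^T$, and write $X=(j,B)$ with $B=(B_t)_{t\in T}$. For $t\in T$, let $\Pr_t$ make $X$ uniform and, given $X=(j,B)$, make $Y$ uniform on
$$F_j\cap G_{t_j}\cap W_{B_t}.$$
Let $\mathcal P=\{\Pr_t:t\in T\}$. For $s\in T$, the loss function $L^s$ has actions $(j,i)\in[J]\times[n]$. Action $(j,i)$ has loss 0 on
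$$F_j\cap\bigl((\mathcal Y\setminus G_{s_j})\cup W_i\bigr)$$
and loss 1 elsewhere.

For (a), use the rule $(j,B)\mapsto(j,B_s)$. Under $\Pr_s$ it never loses. Under $\Pr_t$ with $t\ne s$, it loses only if $Y\in G_{s_j}$. The event $s_j=t_j$ has probability at most $\beta$. Given any observation outside this event, $Y\in G_{s_j}$ has probability at most $\beta$, by (∗). So $V(L^s)\le2\beta=\epsilon$.

For (b), take a scheme with $\log|\mathcal Z|<|T|$. The joint distribution of $(X,Z)$ is the same for all members of $\mathcal P$. By (1), there is an $s$ with $I(B_s;Z)<1$. Let $(j',i)$ be the scheme's action for $L^s$, and let $p$ be the probability that $i=B_s$. Fano's inequality gives $p\log n\le I(B_s;Z)+1<2$, so $p<\beta$.

Now work under $\Pr_s$, conditional on $X=(j,B)$ and on an action with $i\ne B_s$. The action is independent of $Y$ given $X$. If $j'\ne j$, it has loss 0 only if $Y\in F_{j'}$. If $j'=j$, it has loss 0 only if $Y\in W_i$. In both cases the probability is at most $\beta$, by (∗). The expected loss is therefore at least $1-p-\beta\ge1-\epsilon$. ∎

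**Proof of Corollary 4.3:** For the lower bounds, apply Theorem 4.2 with $(1-\epsilon)/3$ in place of $\epsilon$. The excess loss is then at least $(1+2\epsilon)/3>\epsilon$. For unbounded $k$, take $k=\lfloor2^{cm}\rfloor$.

For the upper bounds, let $d=\lceil1/\epsilon\rceil$. Round each entry of $L$ up to a multiple of $1/d$. A minimax rule for the rounded loss function is $\epsilon$-optimal for $L$. So it suffices to store, for each rounded loss function, one action drawn from a minimax rule. This takes at most $(d+1)^{km}\log k$ bits. For $k=\infty$, delete repeated columns. There are then at most $2^{(d+1)^m}$ rounded loss functions up to the order of columns, each with at most $(d+1)^m$ actions. ∎

**Proof of Corollary 4.4:** Apply Theorem 4.2 with $k=m^2$. It suffices to give a scheme with $2^{O(m^2)}$ bits that reproduces the vectors $v_x(L)$ for all $L$ in the family, since this is fewer than $2^{cm^3}$ bits for large $m$. There are at most $2^m$ ideal vectors, so we may treat each class separately and concatenate the states.

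Fix a class and an observation $x$. By Carathéodory's theorem, $v_x(L)$ lies in the convex hull of a set $F(L)$ of at most $m+1$ columns of $L$. Columns belong to $\{0,1\}^{\mathcal Y}$, so there are at most $r=2^{m(m+1)}$ possible sets. Call a set $F$ *used* if $F=F(L)$ for some $L$ in the class, and *available in* $L$ if it consists of columns of $L$. If $F(L)=F(L')=F$, then $v_x(L)=v_x(L')$ by the weak axiom. Call this vector $v_F$.

For used sets, write $F\to F'$ if there is an $L$ with $F(L)=F$ in which $F'$ is available. The state records which sets are used, the relation $\to$, and, for each used $F$, a random element of $F$ with mean $v_F$. This takes at most $r+r^2+rm$ bits.

Given $L$, the agent finds the first used $F$ that is available in $L$ and satisfies $F\to F'$ for every used $F'$ available in $L$. Such a set exists, because $F(L)$ is one. She plays the stored element of $F$.

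Since $F\to F(L)$, there is an $L'$ with $F(L')=F$ in which $F(L)$ is available. Both $v_x(L)$ and $v_x(L')=v_F$ then lie in $S(L)\cap S(L')$, so they are equal. Her expected loss vector is thus $v_x(L)$, as required. ∎

The results of Section 5 rest on three more lemmas. By the minimax theorem,
$$V(L)=\max_{\Pr}\sum_x\Pr(x)\,H_L\bigl(\Pr(Y=\cdot\mid x)\bigr),$$
where the maximum is over the closed convex hull of $\mathcal P$. We may therefore write $V(H_L)$ for $V(L)$. As a function of the entropy, $V$ is convex, positively homogeneous, and 1-Lipschitz in the supremum norm, and $V(H+b)=V(H)+b$.

**Lemma A.3:** *Suppose that the state contains, for each of the loss functions $L^1,\dots,L^N$, an action drawn from a minimax rule. If $H_L\le\sum_i\lambda_iH_{L^i}+b$ with all $\lambda_i\ge0$, then the agent can achieve worst-case loss at most $\sum_i\lambda_iV(L^i)+b$ for $L$.*

**Proof:** Let $a_1,\dots,a_N$ be the stored actions, and put $w=\sum_i\lambda_iL^i_{a_i}+b$. Then $q\cdot w\ge H_L(q)$ for all $q$. By Lemma A.1, the agent can choose $\alpha$ with $L_\alpha\le w$. Now take expectations under any $\Pr\in\mathcal P$. ∎

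**Lemma A.4:** *Let $h_1,\dots,h_r$, with $r\ge2$, be entropies of supremum norm at most 1. Suppose that every convex combination $h^\theta=\sum_i\theta_ih_i$ is the entropy of a loss function with at most $k$ actions. For $\zeta\in(0,1)$, there is a scheme with $O_{r,k}(\zeta^{-(r-1)/2})$ bits that is $(\lambda+2)\zeta$-optimal for $L$ whenever $\|H_L-\lambda h^\theta-b\|_\infty\le\zeta$ for some $\theta$, $b$, and $\lambda\ge0$.*

**Proof:** The set $\{(\theta,t):\theta\in\Delta([r]),\ V(h^\theta)\le t\le2\}$ is compact and convex. It lies in a fixed bounded part of an $r$-dimensional affine space. By (B2), it contains $O_r(\zeta^{-(r-1)/2})$ points $(\theta^i,t_i)$ whose convex hull approximates it within $\zeta$ in the $\ell_1$ norm. Store an action from a minimax rule for each $h^{\theta^i}$.

Given $\theta$, choose convex weights $\pi_i$ such that the errors
$$\zeta_1=\Bigl\|\theta-\sum_i\pi_i\theta^i\Bigr\|_1,\qquad\zeta_2=\Bigl|V(h^\theta)-\sum_i\pi_it_i\Bigr|$$
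have sum at most $\zeta$. Then $H_L\le\lambda\sum_i\pi_ih^{\theta^i}+\lambda\zeta_1+b+\zeta$. Since $V(h^{\theta^i})\le t_i$, Lemma A.3 gives worst-case loss at most
$$\lambda V(h^\theta)+\lambda\zeta+b+\zeta\le V(L)+(\lambda+2)\zeta.\qquad∎$$

The next lemma turns the mechanism of Example 3.1 into a lower bound.

**Lemma A.5:** *Let $L^1,\dots,L^N$ take values in $[0,1]$, let $G$ be finite, and let $Q_1,\dots,Q_N\in\Delta(G\times\mathcal Y)$. Let $\delta^s$ be a rule on $G$ that minimizes expected $L^s$-loss under $Q_s$. Suppose that there are $\gamma,\kappa\in(0,1]$ and $r_0,r_1\in\Delta(\mathcal Y)$ such that, for all $s$,*

*(i) $E_{Q_t}[L^s_{\delta^s}]\le E_{Q_s}[L^s_{\delta^s}]-\gamma$ for all $t\ne s$;*

*(ii) $H_{L^s}\bigl(\frac{r_0+r_1}2\bigr)\ge\frac12\bigl(H_{L^s}(r_0)+H_{L^s}(r_1)\bigr)+\kappa$.*

*Let $\mathcal X$ be the disjoint union of $G$ and $\{0,1\}^N$, and let $\eta=\gamma/2$. Let $\Pr_t$ follow $Q_t$ with probability $1-\eta$. With probability $\eta$, let it draw $X=B$ uniformly from $\{0,1\}^N$ and $Y$ from $r_{B_t}$. Then, for $\mathcal P=\{\Pr_1,\dots,\Pr_N\}$, every $(\kappa\gamma/4)$-optimal scheme for $L^1,\dots,L^N$ uses at least $\kappa^2N/2$ bits.*

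**Proof:** Fix $s$, and put $a=E_{Q_s}[L^s_{\delta^s}]$ and $b=\frac12(H_{L^s}(r_0)+H_{L^s}(r_1))$. Use $\delta^s$ on $G$, and a Bayes action for $r_{B_s}$ at $B$. Under $\Pr_s$, this loses $(1-\eta)a+\eta b$. Under any other $\Pr_t$, it loses at most $(1-\eta)(a-\gamma)+\eta\le(1-\eta)a$. So $V(L^s)\le(1-\eta)a+\eta b$.

Under $\Pr_s$, every rule loses at least $a$ conditional on $X\in G$. Conditional on $X\in\{0,1\}^N$, the scheme must therefore lose at most $b+\kappa/2$. This conditional loss is the expectation of a $[0,1]$-valued function of $(B_s,Z)$, namely $r_{B_s}\cdot L^s_{g_{L^s}(Z)}$. If $B_s$ and $Z$ were independent, the expectation would be at least $b+\kappa$, by (ii).

The distribution of $(B_s,Z)$ is thus at total variation distance at least $\kappa/2$ from the product of its marginals. Pinsker's inequality gives $I(B_s;Z)\ge\kappa^2/2$. The conditional distribution of $(B,Z)$ does not depend on $s$, so (1) applies. ∎

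**Proof of Theorem 5.1:** *Upper bound for $m\ge3$.* By repeating columns, assume that $L$ has actions $1,\dots,k$. Write $L_a=L_1+\lambda_0D_a$, where $0\le\lambda_0\le1$, $D_1=0$, and $(D_2,\dots,D_k)$ lies on the boundary of the cube $[-1,1]^{(k-1)m}$. Let $y_0$ minimize $L_1(y)$, and let $b=L_1(y_0)$. Then
$$H_L(q)=b+\sum_{y\ne y_0}(L_1(y)-b)\,q(y)+\lambda_0H_D(q).$$
The boundary of the cube has a $\zeta$-net of size $O(\zeta^{-((k-1)m-1)})$ in the supremum norm. For each $D'$ in this net and each $y_0$, apply Lemma A.4 to the $m$ functions $H_{D'}$ and $q\mapsto q(y)$, $y\ne y_0$. Concatenate the states.

Every $L$ is covered, with $\lambda\le m$. Taking $\zeta=\epsilon/(m+2)$ gives an $\epsilon$-optimal scheme with exponent $(k-1)m-1+(m-1)/2=\varphi(m,k)$.

*Upper bound for $m=2$.* Identify $\Delta(\mathcal Y)$ with $[0,1]$. The entropy $H_L$ has slopes in $[-1,1]$ and at most $k-1$ breakpoints. Let $\tau_z(q)=\min(q,z)-qz$. Then
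$$H_L=b+\lambda_0h_0+\sum_{j=1}^{k-1}\lambda_j\tau_{z_j},$$
where $h_0(q)$ is $q$ or $1-q$, all $\lambda_j\ge0$, $\lambda_0\le1$, and $\sum_{j\ge1}\lambda_j\le2$.

Since $\|\tau_z-\tau_{z'}\|_\infty\le|z-z'|$, rounding the $z_j$ to a grid of mesh $\zeta/2$ changes this function by at most $\zeta$. Apply Lemma A.4, with $r=k$, to each of the $O(\zeta^{-(k-1)})$ resulting lists of functions, and take $\zeta=\epsilon/5$. The exponent is $(k-1)+(k-1)/2$.

*Lower bound, step 1: a base problem.* All constants below depend only on $m$ and $k$. The Brier score satisfies
$$q\cdot\ell_u=\tfrac14\bigl(2+\|u-q\|^2-\|q\|^2\bigr),\tag{6}$$
so the Bayes report is the nearest one. Let $L^0$ have columns $\ell_{u_1},\dots,\ell_{u_k}$, for interior points $u_a$ chosen as follows. We also choose interior *switching points* $v_1,\dots,v_p$, each with exactly two nearest reports.

If $m=2$, let $u_1<\dots<u_k$ be equally spaced in $(1/2,1)$. The switching points are the $p=k-1$ midpoints of consecutive reports.

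If $m\ge3$, let $u_1,\dots,u_k$ be the successive vertices of a small planar strip of equilateral triangles. Thus $u_a$ is at the same distance $\sigma$ from $u_{a-1}$ and $u_{a-2}$, and no two reports are closer than $\sigma$. By the parallelogram law, the midpoint of two reports at distance $\sigma$ is at distance at least $\sqrt3\sigma/2$ from all the others.

For each $a\ge2$, take $m-1$ affinely independent switching points on the bisector of $u_{a-1}$ and $u_a$, close to their midpoint. For $a\ge3$, take also the midpoint of $u_{a-2}$ and $u_a$, which is not on that bisector. This gives $p=(k-1)m-1$ points.

In both cases, write $\sigma=\|u_1-u_2\|$. By (6), condition (ii) of Lemma A.5 holds for $L^0$ with $r_0=u_1$, $r_1=u_2$, and gap $\sigma^2/8$. So it holds with $\kappa=\sigma^2/16$ for all $L$ near $L^0$.

Let $a_i<b_i$ be the two Bayes actions at $v_i$. Put $d_i=u_{b_i}-u_{a_i}$ and $v_i(t)=v_i+td_i$. By (6), $d_i\cdot L^0_{a_i}>d_i\cdot L^0_{b_i}$. Hence there are constants $t_0,c_0>0$ and $\xi_i$ with the following properties, for all $L$ near $L^0$ and $|t|\le t_0$. The point $v_i(t)$ is in the simplex, only $a_i$ or $b_i$ can be Bayes there, and
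$$d_i\cdot L_{a_i}\ge\xi_i+c_0,\qquad d_i\cdot L_{b_i}\le\xi_i-c_0.$$
If these two actions tie at $v_i(z_i)$, with $|z_i|\le t_0$, it follows that
$$H_L(v_i(t))-\xi_it\le H_L(v_i(z_i))-\xi_iz_i-c_0|t-z_i|.\tag{7}$$

*Step 2: a family of nearby problems.* A *contrast* is a finitely supported signed measure on $\Delta(\mathcal Y)$ with total mass 0. We write $\Lambda(H)$ for the integral of $H$ with respect to $\Lambda$. Let $n=k-1$ if $m=2$, and $n=m-1$ if $m\ge3$.

We construct contrasts $\Lambda_0,\dots,\Lambda_n$ and loss functions $L^{z,w}$. These depend continuously on $(z,w)\in\mathbb R^p\times\mathbb R^n$ near a point $(0,w^0)$, and $L^{0,w^0}=L^0$. In $L^{z,w}$, actions $a_i$ and $b_i$ will tie at $v_i(z_i)$, and the entropy $H$ will satisfy
$$\Lambda_0(H)=1,\qquad\Lambda_j(H)=w_j\quad(1\le j\le n).\tag{8}$$

For $m=2$, the expected loss of each action is a line. Keep the first column of $L^0$, and give action $j+1$ the slope $w_j$. The ties then determine the intercepts in succession. Near $L^0$, action $a$ is Bayes on a fixed interval around $u_a$. Its slope is therefore a fixed difference quotient of $H$, which is a contrast. The slope of action 1 is a nonzero constant, because $u_1\ne1/2$. Dividing its contrast by this constant gives $\Lambda_0$.

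For $m\ge3$, start with $L_1=L^0_1$, and determine $L_2,\dots,L_k$ in succession from the ties
$$v_i(z_i)\cdot L_{b_i}=v_i(z_i)\cdot L_{a_i}.$$
For column 2, add the equation $u_1\cdot L_2=u_1\cdot L^0_2$. Each column is subject to $m$ linear equations. At $z=0$, their coefficient vectors are affinely independent points of the simplex, and hence linearly independent. So for small $z$ there is a unique solution, which is continuous in $z$ and equals $L^0$ at $z=0$.

Taking $\mathcal Y=[m]$, let
$$\Lambda_0(H)=\frac8{\sigma^2}\Bigl(H\bigl(\tfrac{u_1+u_2}2\bigr)-\tfrac{H(u_1)+H(u_2)}2\Bigr),\qquad\Lambda_j(H)=H(e_j)-H(e_m).$$
Divide the solution by its value of $\Lambda_0$. Then add a common vector, with last coordinate 0, to all columns so that $\Lambda_j(H)=w_j$ for $j\ge1$. Neither operation affects the ties. The second adds a linear function to $H$, so it does not affect $\Lambda_0$. This establishes (8).

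*Step 3: separating the problems.* Restrict $(z,w)$ to a small closed box around $(0,w^0)$, on which the preceding statements hold and all losses are in $[0,1]$. Let $\mathbf 1_q$ denote the point mass at $q$, and define
$$\nu_{z,w}=\sum_{i=1}^p\mathbf 1_{v_i(z_i)}+\sum_{j=1}^nw_j\Lambda_j-\Bigl(\sum_{i=1}^p\xi_iz_i+\tfrac12\|w\|^2\Bigr)\Lambda_0.$$
If $H$ is the entropy of $L^{z,w}$, then (8) and (7) give
$$\begin{aligned}\nu_{z',w'}(H)&=\sum_i\bigl(H(v_i(z'_i))-\xi_iz'_i\bigr)+\tfrac12\|w\|^2-\tfrac12\|w-w'\|^2\\&\le\nu_{z,w}(H)-c_0\|z-z'\|_1-\tfrac12\|w-w'\|^2.\end{aligned}\tag{9}$$
Each $\nu_{z,w}$ has total mass $p$. Its negative part is uniformly bounded and lies on a fixed finite set. So there are a fixed finitely supported measure $\nu^*$ and a constant $C$ such that every $\mu_{z,w}=(\nu_{z,w}+\nu^*)/C$ is a probability distribution.

Let $\gamma=4\epsilon/\kappa$. Take a grid in the box with spacing $C\gamma/c_0$ in the $z$-coordinates and $\sqrt{2C\gamma}$ in the $w$-coordinates. It has $N=\Omega(\epsilon^{-p-n/2})$ points.

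Let $G$ be the union of the supports of the measures $\mu_t$, over grid points $t$. Put $Q_t(q,y)=\mu_t(q)\,q(y)$, and let $\delta^s(q)$ be a Bayes action of $L^s$ for $q$. Then $E_{Q_t}[L^s_{\delta^s}]=\mu_t(H_{L^s})$, so (9) gives condition (i) of Lemma A.5. That lemma shows that $\Omega(N)$ bits are needed. In both cases, $p+n/2=\varphi(m,k)$. ∎

**Proof of Theorem 5.2:** *Upper bound.* By (B1) with $r=m$, the menus $S(L)\subseteq[0,1]^m$ can be divided into $2^{O(\zeta^{-(m-1)/2})}$ classes of Hausdorff diameter at most $\zeta$ in the supremum norm. Choose a loss function from each class, round it to a grid of mesh $\zeta$, and delete repeated columns. The result has $O(\zeta^{-m})$ actions, and its entropy is within $2\zeta$ of every entropy in its class.

Store an action from a minimax rule for each of these loss functions. By Lemma A.3, this scheme is $4\zeta$-optimal. Take $\zeta=\epsilon/4$.

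*Lower bound.* Work in the $(m-1)$-dimensional space of vectors with coordinate sum 0, and fix a unit vector $f$ in it. For small $\rho>0$, choose $v_1,\dots,v_J$ of norm at most $1/(2m)$ such that the $2J$ points $\pm v_j$ are at mutual distance at least $4\rho$. Using a grid in a small ball away from the origin, we can do this with $J$ even and $J=\Omega(\rho^{-(m-1)})$.

There is a set $T\subseteq\{-1,1\}^J$, of size at least $e^{J/16}$, whose words have sum 0 and differ pairwise in at least $J/4$ positions. To obtain it, choose a maximal code of length $J/2$ and relative distance at least $1/4$. Hoeffding's inequality gives the bound on its size. Then append to each word its negative.

Let $G=[J]\times\{+,-\}$. For $t\in T$, let $Q_t$ make $X$ uniform on $G$ and, given $(j,\pm)$, draw $Y$ from
$$o\pm v_j+\rho t_jf.$$
Put $r_0=o-f/m$ and $r_1=o+f/m$. For $s\in T$, let $L^s$ be the Brier score restricted to $r_0$, $r_1$, and the reports
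$$\delta^s(j,\pm)=o\pm v_j-\rho s_jf.$$
For $\rho\le1/(6m)$, all these points are in the simplex. Under $Q_s$, the report $\delta^s(j,\pm)$ is at distance $2\rho$ from the conditional distribution of $Y$, and no permitted report is closer. So $\delta^s$ is optimal for $Q_s$.

Averaging (6) over the two signs gives
$$E_{Q_t}[L^s_{\delta^s}]=\frac1{4J}\sum_{j=1}^J\Bigl(2+\rho^2(s_j+t_j)^2-\frac1m-\|v_j\|^2-\rho^2\Bigr).$$
Thus condition (i) of Lemma A.5 holds with $\gamma=\rho^2/4$. Also, by (6),
$$H_{L^s}(o)\ge\tfrac14\bigl(2-\tfrac1m\bigr),\qquad H_{L^s}(r_0)=H_{L^s}(r_1)=\tfrac14\bigl(2-\tfrac1m-\tfrac1{m^2}\bigr),$$
so condition (ii) holds with $\kappa=1/(4m^2)$. Taking $\rho=8m\sqrt\epsilon$, the lemma gives a lower bound of $\kappa^2|T|/2=2^{\Omega(\epsilon^{-(m-1)/2})}$ bits.

The $\mathcal X$-marginal of the resulting distribution $\Pr_t$ does not depend on $t$. Its $\mathcal Y$-marginal is $o$, because $\sum_jt_j=0$ and $(r_0+r_1)/2=o$. ∎
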